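\documentclass[a4paper,12pt,oneside,reqno]{amsart}
\usepackage[margin=2.9cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\WW}{\mathcal W}
\newcommand{\vt}{\vartheta}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[A short proof of conditional strong large deviations]
{A short proof of the conditional strong large deviation theorem of
Bovier and Mayer}
\author{Claude}
\date{Autonomous unpublished manuscript}

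\begin{abstract}
Bovier and Mayer found the almost sure sharp asymptotics of the upper tail of
$\sum_{j=1}^nW_jZ_j$ given the weights $W_j$, for two independent i.i.d.\
sequences satisfying moment and non-lattice conditions. We give a short,
self-contained proof, under a weaker non-lattice condition. The only limit
theorem of probability that it uses is the strong law of large numbers, and it
treats lattice and non-lattice $Z_j$ together. Under additional moment
conditions we also give a short derivation of their functional central limit
theorem for the rate function.
\end{abstract}

\maketitle

\section{Introduction and Results}

Consider two independent sequences $(W_j)_{j\in\N}$ and $(Z_j)_{j\in\N}$, each
consisting of i.i.d.\ real random variables, and put
\begin{equation}
 S_n\equiv\sum_{j=1}^nW_jZ_j,\qquad \WW\equiv\sigma(W_j,\ j\in\N).
\end{equation}
By $\P(\,\cdot\,|\WW)$ we always mean the law obtained by freezing the weights
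$W_j$ and integrating over the $Z_j$. The main theorem of Bovier and Mayer
\cite[Theorem 4]{BM} determines $\P(S_n\ge na|\WW)$ up to a factor $1+o(1)$,
almost surely and for all $a$ in an interval at once. Their second result
\cite[Theorem 6]{BM} describes how the exponent in this formula fluctuates with
the weights. (We quote statements and numbering from the arXiv version.)

The purpose of this note is to give an elementary proof of the first result. We
add a short proof of the second.

\subsection{Strong large deviations}

For a sum $S_n$ of i.i.d.\ non-lattice variables with exponential moments,
Bahadur and Ranga Rao \cite{BR} proved estimates of the form
\[
 \P(S_n\ge na)=\frac{e^{-nI(a)}}{\sqrt{2\pi n}\,\vt\sigma}\,(1+o(1)).
\]
Here $I$ is Cram\'er's rate function, $\vt>0$ is the exponential tilt that moves
the mean of a summand to $a$, and $\sigma^2$ is the tilted variance. Chaganty and
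Sethuraman \cite{CS} extended this to general sequences, under conditions on the
moment generating function in the complex plane.

The proof in \cite{BM} invokes the theorem of \cite{CS}, and consists in checking
its conditions for the conditional law. Most of the work goes into the decay of
the tilted characteristic function away from the origin. This takes separate
Borel--Cantelli arguments for continuous and for lattice $Z_1$, and in the lattice
case a count of the weights that avoid a moving family of intervals.

We need neither the theorem of \cite{CS} nor these estimates. Let $\phi(t)$ be the
characteristic function of one tilted and centred summand. We apply the law of
large numbers to the two quotients
\begin{equation}\label{quotients}
 \frac{1-\phi(t)}{t^2}\qquad\text{and}\qquad\frac{1-|\phi(t)|^2}{t^2}.
\end{equation}
Both extend continuously to $t=0$ and are bounded by the variance. The first
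yields the Gaussian limit. The second yields one Gaussian bound on any bounded
range of frequencies, so that small and large frequencies need not be separated.
Dominated convergence then gives the asymptotics of a smoothed tail probability,
and the smoothing can be removed because tails are monotone.

\subsection{The conditional result}

Write $M(\vt)\equiv\E[e^{\vt Z_1}]$ and $f\equiv\log M$, and let
\begin{equation}
 \Psi_n(\vt)\equiv\frac1n\log\E\big[e^{\vt S_n}\big|\WW\big]
 =\frac1n\sum_{j=1}^nf(\vt W_j).
\end{equation}
If $Z_1$ is not constant and one of $W_1,\dots,W_n$ is non-zero, then
$\Psi_n''>0$. We denote by $\vt_n^\WW(a)$ the solution of $\Psi_n'(\vt)=a$, when
there is one, and set
\begin{equation}
 I_n^\WW(a)\equiv a\vt_n^\WW(a)-\Psi_n(\vt_n^\WW(a)),\qquad
 \sigma_n^\WW(a)\equiv\Psi_n''(\vt_n^\WW(a))^{1/2}.
\end{equation}

\begin{theorem}\label{main}
Fix $\vt_*>0$ and suppose that the following conditions hold.
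\begin{enumerate}[(i)]
\item $\P\big(tW_1(Z_1-Z_2)\notin2\pi\Z\big)>0$ for every $t\ne0$.
\item $M(\vt)<\infty$ for every $\vt\in\R$.
\item $f(\vt W_1)$ and $W_1f'(\vt W_1)$ are integrable for every $\vt\in\R$.
\item $\E[F(W_1)]<\infty$, where
 $F(w)\equiv\max_{\vt\in[0,\vt_*]}w^2f''(\vt w)$.
\end{enumerate}
Let $J\equiv\big(\E[W_1f'(0)],\,\E[W_1f'(\vt_*W_1)]\big)$, where $f'(0)=\E[Z_1]$.
Then both of the following statements hold on a single event of probability one.
\begin{enumerate}[(a)]
\item For all $a\in J$, and uniformly on compact subsets of $J$,
\begin{equation}\label{sld}
 \P(S_n\ge na|\WW)=
 \frac{\exp(-nI_n^\WW(a))}{\sqrt{2\pi n}\,\vt_n^\WW(a)\,\sigma_n^\WW(a)}
 \,(1+o(1)).
\end{equation}
\item For every $x\in\R$ and every sequence $\vt_n\in(0,\vt_*]$ with
$\sqrt n\,\vt_n\to\infty$, writing $a_n\equiv\Psi_n'(\vt_n)$,
\begin{equation}\label{sldx}
 \P(S_n\ge na_n+x|\WW)=
 \frac{\exp(-nI_n^\WW(a_n)-\vt_nx)}{\sqrt{2\pi n}\,\vt_n\,\sigma_n^\WW(a_n)}
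 \,(1+o(1)).
\end{equation}
\end{enumerate}
\end{theorem}

Section \ref{proof1} contains the proof.

\begin{remark}
Part (a) contains \cite[Theorem 4]{BM}. Conditions (ii) and (iii) are the same as
there, and (iv) follows from the integrable majorant for $W_1^2f''(\vt W_1)$
assumed there. Condition (i) holds in each of the following two situations, which
include the two cases of \cite{BM}.

First, let $Z_1$ be non-constant and let the law of $W_1$ have a non-zero
absolutely continuous part. For given $Z_1\ne Z_2$, only countably many $w$
satisfy $tw(Z_1-Z_2)\in2\pi\Z$, and (i) follows.

Second, let $Z_1$ be non-lattice (for instance, let it have a density) and let
$\P(W_1\ne0)>0$. If (i) failed, there would be $t,w\ne0$ and $z\in\R$ with
$tw(Z_1-z)\in2\pi\Z$ almost surely, and $Z_1$ would be lattice.
\end{remark}

\begin{remark}
Independence of the weights enters only through the strong law of large numbers.
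By Birkhoff's theorem, Theorem \ref{main} therefore holds, with the same proof,
for stationary ergodic weights independent of $(Z_j)_{j\in\N}$.
\end{remark}

\subsection{Fluctuations of the random rate function}

Following \cite{BM}, put
\begin{equation}
 g(\vt)\equiv\E[f(\vt W_1)],\qquad X_n(\vt)\equiv\sqrt n\,(\Psi_n(\vt)-g(\vt)).
\end{equation}
For $a$ in the closure $\bar J$ of $J$, let $\vt(a)\in[0,\vt_*]$ solve
$g'(\vt)=a$, and let $I(a)\equiv a\vt(a)-g(\vt(a))$.

\begin{assumption}\label{ass}
Condition (iv) holds with $[-\eta,\vt_*+\eta]$ in place of $[0,\vt_*]$ for some
$\eta>0$, and
\begin{equation}\label{var}
 \sup_{\vt\in[0,\vt_*]}\Var\big[W_1^kf^{(k)}(\vt W_1)\big]<\infty,
 \qquad k=0,1,2,3.
\end{equation}
\end{assumption}

The bounds \eqref{var} are part of \cite[Assumption 5]{BM}, and the majorant
condition is stated in \cite{BM} with no restriction on $\vt$. The margin $\eta$
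is needed only near the endpoints of $J$, where $\vt_n^\WW(a)$ may leave
$[0,\vt_*]$.

\begin{theorem}\label{fclt}
Under Conditions (i)--(iv) and Assumption \ref{ass}, the processes
\begin{equation}\label{triple}
 \big(X_n(\vt(a)),X_n'(\vt(a)),X_n''(\vt(a))\big)_{a\in\bar J}
\end{equation}
converge in law in $C(\bar J,\R^3)$ to a centred Gaussian process, whose first
component has covariance $\Cov\big(f(\vt(a)W_1),f(\vt(a')W_1)\big)$. Moreover,
almost surely for large $n$ and all $a\in\bar J$,
\begin{equation}\label{expansion}
 I_n^\WW(a)=I(a)-n^{-1/2}X_n(\vt(a))+n^{-1}r_n(a),
\end{equation}
where
\begin{equation}\label{remainder}
 \sup_{a\in\bar J}\left|r_n(a)-
 \frac{X_n'(\vt(a))^2}{2\big[g''(\vt(a))+n^{-1/2}X_n''(\vt(a))\big]}\right|
 \longrightarrow0\quad\text{in probability.}
\end{equation}
\end{theorem}

This is \cite[Theorem 6]{BM}, with the mode of convergence of the error made
explicit. The statement there has a plus sign in front of $X_n$, whereas its proof
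arrives at the minus sign of \eqref{expansion}. We prove Theorem \ref{fclt} in
Section \ref{proof2}.

\subsection{Examples}

Let $Z_1$ be uniform on $\{0,1\}$. Then $f'$, $f''$ and $f'''$ are bounded, so
(ii)--(iv) hold if $\E[W_1^2]<\infty$, and Assumption \ref{ass} holds if
$\E[W_1^6]<\infty$.
\begin{enumerate}
\item If $W_1$ is uniform on $\{1,\sqrt2\}$, then (i) holds, and both theorems
apply although all variables are discrete. This case is outside the hypotheses of
\cite{BM}.
\item If $W_1$ is standard Gaussian, both theorems apply as well. Since
$M(i\pi)=0$, the function $z\mapsto\E[e^{zS_n}|\WW]$ vanishes at $i\pi/W_j$ for
$j\le n$, and these points accumulate at the origin as $n\to\infty$. So $\Psi_n$
is not bounded on any fixed complex disc about $0$, as the reduction to \cite{CS}
requires \cite[Assumption 1]{BM}. This example belongs to the statement of
\cite[Theorem 4]{BM}. It causes no difficulty below, because we never continue
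$\Psi_n$ to the complex plane.
\end{enumerate}

\subsection{Related results}

Conditional large deviations on the logarithmic scale were studied by Comets
\cite{C}, and Gaussian corrections to the exponent by Dembo and Kontoyiannis
\cite{DK}. Liao and Ramanan \cite{LR} prove quenched sharp estimates for random
projections of $\ell_p^n$ spheres and balls. Quenched local limit theorems for
Markov chains in a random environment can be found in \cite{DS,HPW}. Concetti and
Franchini \cite{CF} recently used the theorem of \cite{BM} to prove random energy
model universality for a linear Hamiltonian. We know of no earlier proof of that
theorem other than the original one.

The tools used below are classical. Lemma \ref{ulln} is the usual uniform law of
large numbers, see Jennrich \cite{Je}, and instances of it appear in \cite{BM}.
Kernels with compactly supported Fourier transform are a standard route to local
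limit theorems, see Stone \cite{St}. The two conclusions of Lemma \ref{cf},
convergence and domination, are those singled out for this purpose by Delbaen,
Kowalski and Nikeghbali \cite{DKN}. Lemma \ref{tauber} is the closing step of the
textbook proof of the Wiener--Ikehara theorem \cite[Chapter III]{Ko}, written for
a sequence of functions. Nakagawa \cite{Na} applied theorems of Ikehara type to the
tail of a single random variable. Our contribution is the use of the quotients
\eqref{quotients} in Lemma \ref{cf}, and the resulting short route to
\eqref{sld}. All three lemmas are proved in full.

\section{An application}

One motivation for \cite{BM} is a model of T-cell activation, see also \cite{MB}.
A cell receives the signal $S_n+z_{\mathsf f}W_{\mathsf f}$, where $z_{\mathsf f}$
is the number of foreign peptides presented to it and $W_{\mathsf f}$ is their
stimulation rate. Suppose that $\mathcal Y\equiv\sigma(\WW,W_{\mathsf f})$ is
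independent of the $Z_j$ and that (i)--(iv) hold. Since \eqref{sldx} holds for all
$x$ at once, we may take $x=-z_{\mathsf f}W_{\mathsf f}$. Almost surely, for all
$a\in J$ and all fixed $z_{\mathsf f}$, this gives
\begin{equation}
 \frac{\P(S_n+z_{\mathsf f}W_{\mathsf f}\ge na|\mathcal Y)}
      {\P(S_n\ge na|\mathcal Y)}
 =\exp\big(\vt_n^\WW(a)z_{\mathsf f}W_{\mathsf f}\big)(1+o(1)).
\end{equation}
The exponential dependence of the activation probability on $z_{\mathsf f}$ is
thus obtained without expanding the rate function.

\section{Proof of Theorem \ref{main}}\label{proof1}

We begin with the uniform law of large numbers.

\begin{lemma}\label{ulln}
Let $K\subset\R^d$ be compact and let $h:\R\times K\to\mathbb C$ be continuous,
with $\E[\max_{y\in K}|h(W_1,y)|]<\infty$. Then $y\mapsto\E[h(W_1,y)]$ is
continuous and, almost surely, $\frac1n\sum_{j=1}^nh(W_j,y)\to\E[h(W_1,y)]$
uniformly on $K$.
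\end{lemma}

\begin{proof}
Let $\omega_\delta(w)\equiv\sup_{|y-y'|\le\delta}|h(w,y)-h(w,y')|$. By dominated
convergence, $\E[\omega_\delta(W_1)]\to0$ as $\delta\downarrow0$, which gives the
continuity. Apply the strong law to $\omega_\delta(W_j)$, and to $h(W_j,y)$ for
$y$ in a finite $\delta$-net of $K$. Almost surely, the upper limit of the uniform
error is then at most $2\E[\omega_\delta(W_1)]$. Let $\delta\downarrow0$ along a
sequence.
\end{proof}

For $\lambda\in\R$, let $\E_\lambda$ denote expectation when $Z_1,Z_2$ are
independent with the tilted law $e^{\lambda z-f(\lambda)}\P(Z_1\in dz)$. This law
has mean $f'(\lambda)$, variance $f''(\lambda)$, and the same null sets as the
original law. Set
\begin{equation}\label{phi}
 \phi(w,\vt,t)\equiv\E_{\vt w}\big[e^{itw(Z_1-f'(\vt w))}\big]
 =\frac{M((\vt+it)w)}{M(\vt w)}\,e^{-itwf'(\vt w)}.
\end{equation}
By (ii), $M$ is entire, so $\phi$ is smooth on $\R^3$.

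\begin{lemma}\label{cf}
Almost surely, the following holds for every convergent sequence $\vt_n\to\vt$ in
$[0,\vt_*]$. Let $\phi_n(t)\equiv\prod_{j=1}^n\phi(W_j,\vt_n,t)$ and
$\sigma^2\equiv\E[W_1^2f''(\vt W_1)]$. Then $\Psi_n''(\vt_n)\to\sigma^2>0$ and
\begin{equation}\label{limit}
 \phi_n(s/\sqrt n)\to e^{-\sigma^2s^2/2}\qquad\text{for all }s\in\R.
\end{equation}
Moreover, for every $T>0$ there is $c>0$ such that, for all large $n$,
\begin{equation}\label{bound}
 |\phi_n(t)|\le e^{-cnt^2}\qquad\text{for all }|t|\le T.
\end{equation}
\end{lemma}

\begin{proof}
At $t=0$ we have $\phi=1$ and $\partial_t\phi=0$. Taylor's formula gives
\[
 \phi=1-t^2q,\qquad|\phi|^2=1-t^2\rho,
\]
with the continuous functions
\[
 q(w,\vt,t)\equiv-\int_0^1(1-v)\,(\partial_t^2\phi)(w,\vt,vt)\,dv,
 \qquad\rho\equiv2\operatorname{Re}q-t^2|q|^2.
\]
At $t=0$, $\rho=2q=w^2f''(\vt w)$. Since $|\phi|\le1$ and
$|\partial_t^2\phi|\le w^2f''(\vt w)$, we have
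\[
 0\le\rho\le2|q|\le F(w)\qquad\text{for }\vt\in[0,\vt_*].
\]
By (iv), Lemma \ref{ulln} applies to $q$ and $\rho$ on each rectangle
$[0,\vt_*]\times[-T,T]$, $T\in\N$. Fix weights for which all these uniform limits
hold and $\frac1n\sum_{j\le n}F(W_j)\to\E[F(W_1)]$.

The mean $\E[\rho(W_1,\vt,t)]$ is strictly positive at every point. Indeed,
\[
 \rho(w,\vt,t)=\E_{\vt w}\left[\frac{1-\cos(tw(Z_1-Z_2))}{t^2}\right],
\]
where the quotient is read as $w^2(Z_1-Z_2)^2/2$ at $t=0$. As tilting preserves
null sets, a zero mean would force $tW_1(Z_1-Z_2)\in2\pi\Z$ almost surely if
$t\ne0$, and $W_1(Z_1-Z_2)=0$ almost surely if $t=0$. Both contradict (i). By
compactness and uniform convergence, there is thus $c>0$ such that
$\frac1n\sum_{j\le n}\rho(W_j,\cdot,\cdot)\ge2c$ on $[0,\vt_*]\times[-T,T]$ for
large $n$. Now \eqref{bound} follows from
\[
 |\phi_n(t)|^2=\prod_{j=1}^n\big(1-t^2\rho(W_j,\vt_n,t)\big)
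 \le\exp\Big(-t^2\sum_{j=1}^n\rho(W_j,\vt_n,t)\Big).
\]
Also, $\Psi_n''(\vt_n)=\frac1n\sum_{j\le n}\rho(W_j,\vt_n,0)\to\sigma^2>0$.

Finally, let $z_{n,j}\equiv\frac{s^2}nq(W_j,\vt_n,s/\sqrt n)$. Uniform convergence
gives $\sum_{j\le n}z_{n,j}\to\sigma^2s^2/2$. The averages of $F(W_j)$ converge,
so $\max_{j\le n}F(W_j)=o(n)$, and hence $\sum_{j\le n}|z_{n,j}|^2\to0$. Therefore
\[
 \phi_n(s/\sqrt n)=\prod_{j=1}^n(1-z_{n,j})
 =\exp\Big(-\sum_{j=1}^nz_{n,j}+O\Big(\sum_{j=1}^n|z_{n,j}|^2\Big)\Big)
 \to e^{-\sigma^2s^2/2}.\qedhere
\]
\end{proof}

Let $Y$ be an auxiliary random variable with the Fej\'er density
\begin{equation}\label{fejer}
 \frac{1-\cos y}{\pi y^2}=\frac1{2\pi}\int_\R(1-|t|)_+\,e^{ity}\,dt,
\end{equation}
and let $\E_Y$ denote integration over $Y$ alone.

\begin{lemma}\label{tauber}
Let $b>0$ and let $u_n:\R\to[0,\infty)$ satisfy $u_n(y)\le e^{b(y-x)}u_n(x)$
whenever $x\le y$. Suppose that $\limsup_n\sup_x\E_Y[u_n(x+Y)]<\infty$, and that
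$\E_Y[u_n(x+\e Y)]\to L$ for all $x\in\R$ and $\e>0$. Then $u_n(x)\to L$ for all
$x\in\R$.
\end{lemma}

\begin{proof}
Let $\delta>0$ and $p_\delta\equiv\P(|Y|>1/\delta)<1$. If $|Y|\le1/\delta$, then
$x-\delta+\delta^2Y$ lies in $[x-2\delta,x]$ and $x+\delta+\delta^2Y$ lies in
$[x,x+2\delta]$. The first fact gives
\begin{equation}\label{upper}
 (1-p_\delta)\,u_n(x)\le e^{2b\delta}\,\E_Y[u_n(x-\delta+\delta^2Y)].
\end{equation}
Taking $\delta=1$, we find $B<\infty$ with $\sup_xu_n(x)\le B$ for large $n$. The
second fact then gives
\begin{equation}\label{lower}
 \E_Y[u_n(x+\delta+\delta^2Y)]\le e^{2b\delta}u_n(x)+Bp_\delta.
\end{equation}
Let $n\to\infty$ and then $\delta\downarrow0$ in \eqref{upper} and \eqref{lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix weights as in the proof of Lemma \ref{cf} for which, in addition,
$\Psi_n'(0)$ and $\Psi_n'(\vt_*)$ converge to the endpoints of $J$. By (iii) and
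the strong law, this excludes only a null set.

We first prove (b). Every subsequence has a further subsequence along which
$\vt_n$ converges, so we may assume that $\vt_n\to\vt\in[0,\vt_*]$. Define
\[
 u_n(x)\equiv\sqrt n\,\vt_n\,e^{nI_n^\WW(a_n)+\vt_nx}\,\P(S_n\ge na_n+x|\WW).
\]
Since $\sigma_n^\WW(a_n)\to\sigma>0$, the claim \eqref{sldx} says that
$u_n(x)\to1/(\sigma\sqrt{2\pi})$. By Fubini's theorem, $u_n$ is integrable and
\[
 \int_\R e^{itx}u_n(x)\,dx
 =\frac{\sqrt n\,\vt_n}{\vt_n+it}\,e^{nI_n^\WW(a_n)}\,
  \E\big[e^{(\vt_n+it)(S_n-na_n)}\big|\WW\big]
 =\frac{\sqrt n\,\phi_n(t)}{1+it/\vt_n}.
\]
The last step uses \eqref{phi} and $na_n=\sum_{j\le n}W_jf'(\vt_nW_j)$. By
\eqref{fejer}, Fubini's theorem and the substitution $t=s/\sqrt n$,
\begin{equation}\label{key}
 \E_Y[u_n(x+\e Y)]=\frac1{2\pi}\int_\R\Big(1-\frac{\e|s|}{\sqrt n}\Big)_+
 \frac{e^{-isx/\sqrt n}\,\phi_n(s/\sqrt n)}{1+is/(\sqrt n\,\vt_n)}\,ds.
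\end{equation}
By \eqref{bound} with $T=1/\e$, the modulus of the integrand is at most
$e^{-cs^2}$ for large $n$, uniformly in $x$. By \eqref{limit} and
$\sqrt n\,\vt_n\to\infty$, the integrand tends to $e^{-\sigma^2s^2/2}$. So
\eqref{key} is bounded uniformly in $x$ and large $n$, and converges to
$1/(\sigma\sqrt{2\pi})$. Since $e^{-\vt_nx}u_n(x)$ is non-increasing, Lemma
\ref{tauber} applies with $b=\vt_*$. This proves (b).

For (a), let $(a_n)$ be any sequence in a compact subset of $J$. For large $n$ we
have $\Psi_n'(0)<a_n<\Psi_n'(\vt_*)$, so $\vt_n\equiv\vt_n^\WW(a_n)$ exists and
lies in $(0,\vt_*)$. It stays away from zero, because
\[
 a_n-\Psi_n'(0)=\int_0^{\vt_n}\Psi_n''(v)\,dv
 \le\vt_n\cdot\frac1n\sum_{j=1}^nF(W_j).
\]
Thus (b) with $x=0$ gives \eqref{sld} along $(a_n)$. As the sequence was
arbitrary, the convergence is uniform on the compact set.
\end{proof}

\section{Proof of Theorem \ref{fclt}}\label{proof2}

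Here we use the central limit theorem in a separable Hilbert space $H$
\cite[Chapter 10]{LT}: if $V_1,V_2,\dots$ are i.i.d.\ in $H$ and
$\E\|V_1\|^2<\infty$, then $n^{-1/2}\sum_{j\le n}(V_j-\E V_1)$ converges in law to
the centred Gaussian element of $H$ with the covariance of $V_1$.

\begin{proof}[Proof of Theorem \ref{fclt}]
Let $K\equiv[-\eta,\vt_*+\eta]$. By (iii) and Assumption \ref{ass}, $g$ may be
differentiated twice under the expectation on $K$. Its second derivative is
continuous, and positive by (i). In particular, $a\mapsto\vt(a)$ is well defined
and continuous on $\bar J$.

Let $H$ be the Sobolev space on $[0,\vt_*]$ with norm
$\|h\|^2=\sum_{k=0}^3\int_0^{\vt_*}|h^{(k)}|^2$. It embeds continuously in
$C^2[0,\vt_*]$. The functions $V_j(\vt)\equiv f(\vt W_j)$ are i.i.d.\ elements of
$H$, and by \eqref{var},
\[
 \E\|V_1-V_2\|^2
 =2\sum_{k=0}^3\int_0^{\vt_*}\Var\big[W_1^kf^{(k)}(\vt W_1)\big]\,d\vt<\infty.
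\]
By Fubini's theorem, $\E\|V_1-h\|^2<\infty$ for some $h\in H$, so
$\E\|V_1\|^2<\infty$. Point evaluations are continuous on $H$, so $\E V_1=g$.
Hence $X_n=n^{-1/2}\sum_{j\le n}(V_j-g)$ converges in law in $H$, and therefore in
$C^2[0,\vt_*]$, to a centred Gaussian element with the covariance of $V_1$.
Composing with $a\mapsto\vt(a)$ proves the assertion on \eqref{triple}.

We turn to the expansion. By Lemma \ref{ulln}, almost surely $\Psi_n''\to g''$
uniformly on $K$. Since $\Psi_n'(0)\to g'(0)$, also $\Psi_n'\to g'$ uniformly on
$K$. Thus, for large $n$, $\vt_n^\WW(a)$ exists in $K$ for all $a\in\bar J$.
Abbreviate $\vt_n=\vt_n^\WW(a)$ and $\vt=\vt(a)$. Then, uniformly on $\bar J$,
\[
 |\vt_n-\vt|\,\min_Kg''\le|g'(\vt_n)-a|=|g'(\vt_n)-\Psi_n'(\vt_n)|\to0.
\]
Define $r_n(a)$ by \eqref{expansion}. Since $\Psi_n'(\vt_n)=a=g'(\vt)$, Taylor's
formula at $\vt_n$ gives points $\xi,\xi'$ between $\vt$ and $\vt_n$ such that
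\begin{align*}
 n^{-1}r_n(a)&=\Psi_n(\vt)-\Psi_n(\vt_n)-\Psi_n'(\vt_n)(\vt-\vt_n)
   =\tfrac12\Psi_n''(\xi)(\vt-\vt_n)^2,\\
 n^{-1/2}X_n'(\vt)&=\Psi_n'(\vt)-\Psi_n'(\vt_n)=\Psi_n''(\xi')(\vt-\vt_n).
\end{align*}
Eliminating $\vt-\vt_n$, we obtain, almost surely and uniformly on $\bar J$,
\[
 r_n(a)=\frac{\Psi_n''(\xi)}{2\Psi_n''(\xi')^2}\,X_n'(\vt)^2
 =\frac{X_n'(\vt)^2}{2\Psi_n''(\vt)}\,(1+o(1)).
\]
Here $\Psi_n''=g''+n^{-1/2}X_n''$ is eventually bounded away from zero, and
$\sup_{a\in\bar J}|X_n'(\vt(a))|$ is tight by the first part of the proof. This
yields \eqref{remainder}.
\end{proof}

\end{document}
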